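# Adaptive Newton-Step-Based Pursuit Recovers Signals of Linear Sparsity from Every Full Spark Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse signal is determined by its measurements as soon as the measurement matrix has full spark. The guarantees for efficient recovery, including those for Newton-step-based hard thresholding, require much more of the matrix. In this paper, we propose a pursuit algorithm whose Newton step has a separate, adaptively chosen regularization parameter for each column. For every full spark matrix $A\in\mathbb C^{m\times n}$ and every support of size $k$, it recovers a signal with complex Gaussian nonzero entries exactly, with any prescribed probability less than one, provided that $m\ge Ck(n/k)^\theta$. Here $\theta>0$ is arbitrary. In particular, the sparsity may be proportional to $n$ whenever $m$ is. A second algorithm succeeds for $k\le n-C\sqrt{n(n-m)}$, so that $k/m$ tends to the largest possible value 1 as $m/n\to1$. The conditioning of $A$ does not enter these conditions, and it enters the polynomial running time only through its logarithm. An error bound for noisy measurements is also established.

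## I. Introduction

Compressed sensing [1], [2] seeks a sparse vector $x$ from measurements $y=Ax$, where $A$ is an $m\times n$ matrix and $m<n$. A basic model for this task is
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.\tag{1}$$
The matrix has *full spark* if any $m$ of its columns are linearly independent. For such a matrix, (1) identifies every $k$-sparse signal when $k\le m/2$, and almost every one when $k<m$. However, the problem (1) is NP-hard in general [3].

The usual efficient methods are $\ell_1$-minimization, greedy pursuits and thresholding. Their guarantees rest on the restricted isometry property (RIP), the null space property or incoherence [4]. Incoherence is still assumed in the analyses for random signals in [5], [6]. Many full spark matrices have none of these properties.

Meng and Zhao [7] replaced the gradient step of hard thresholding by a Newton-like step:
$$x^{p+1}=\mathcal H_k\big(x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)\big),$$
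where $\mathcal H_k$ keeps the $k$ largest magnitudes. They proved convergence under the RIP for $\epsilon>\|A\|_2^2$. In that range, $A^TA+\epsilon I$ is within a factor two of $\epsilon I$. Other Newton-type thresholding methods are also analyzed under conditions of RIP type [8], [9]. Yet a main attraction of Newton's method is its insensitivity to conditioning. This raises the question of whether a Newton step can remove the conditioning assumptions from sparse recovery altogether.

Less is known for arbitrary matrices. The closest result is that of Chandrasekaran, Meka and Stavropoulos [10]. For a uniformly random support and arbitrary values, they obtain small prediction error from roughly $k^4\log n$ measurements. Sparse Bayesian learning has no spurious local minima on a full spark matrix if the nonzero magnitudes are sufficiently far apart [11]. The MUSIC algorithm needs $k$ signals with a common support [12]. In the equivalent language of regression with $n-m$ unknowns and $k$ corrupted responses, [13] treats arbitrary designs with randomly located corruptions when $n$ is polynomially larger than $n-m$. Very large fractions of corruptions can be tolerated for random designs [14]. None of these results gives exact recovery at linear sparsity for an arbitrary full spark matrix.

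We let both the matrix and the support be arbitrary. Only the nonzero values are random. They are Gaussian, as in the experiments of [7], but complex. The main results are as follows.

(a) An adaptive Newton-step-based pursuit recovers $x$ exactly, except with probability $C_\theta\,(k/m)(n/k)^\theta$ (Theorem III.5 and Corollary III.6). When $m/n$ is bounded below, this permits sparsity of the optimal order $m$.

(b) The recovery is stable under small measurement errors (Theorem IV.1).

(c) After one additional thresholded Newton step, recovery is possible for $k\le n-C\sqrt{n(n-m)}$ (Theorem V.1). For $m/n$ near 1, this exceeds the worst-case uniqueness bound $m/2$.

Several ingredients come from earlier work. The regularization parameters are chosen by a weighted form of Forster's scaling [15], which was used for robust recovery in [13], [16]. The iterate is updated by a variant of the $p$-norm algorithm [17]. Randomization to limit what adaptive queries reveal goes back to [18], and charging each coordinate only for the answers that involve it is in the spirit of [19]. Fisher information of interactive protocols is studied in [20]. The main new step is Lemma III.3, which shows that no nonzero entry can remain hidden for long, although the Newton matrix is adapted to the measurements.

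The algorithms are described in Section II. The first is analyzed in Sections III and IV, and the second in Section V.

## II. Adaptive Newton-Step-Based Pursuit Algorithms

We begin with notation. The columns of $A\in\mathbb C^{m\times n}$ are $a_1,\dots,a_n$. After dividing $A$ and $y$ by a common factor, we assume $\|a_j\|_2\le1$. We write $A^*$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse, and $A_\Omega$, $x_\Omega$ for restrictions to an index set $\Omega$. The complement of $\Omega$ is $\overline\Omega$. The law $\mathcal{CN}(\mu,\sigma^2)$ has density $(\pi\sigma^2)^{-1}e^{-|z-\mu|^2/\sigma^2}$ on $\mathbb C$.

Let $\epsilon_1,\dots,\epsilon_n\ge0$ and $E=\mathrm{diag}(\epsilon_j)$. Suppose that the columns indexed by $\Omega=\{j:\epsilon_j=0\}$ are independent. The Newton step for a residual $r$ is $u=(A^*A+E)^{-1}A^*r$. It attains the minimum in
$$r^*Qr=\min_z\Big\{\|r-Az\|_2^2+\sum_j\epsilon_j|z_j|^2\Big\},\qquad Q:=I-A(A^*A+E)^{-1}A^*,\tag{2}$$
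and it satisfies
$$r-Au=Qr,\qquad \epsilon_ju_j=a_j^*Qr.\tag{3}$$
By (2), $0\preceq Q\preceq I$, and $Q$ decreases when any $\epsilon_j$ decreases. Define
$$b_j=(a_j^*Qa_j)^{1/2},\qquad \phi_{ji}=\frac{a_j^*Qa_i}{b_j},\qquad c_{ij}=\frac{|a_j^*Qa_i|}{b_ib_j}\in[0,1].$$
These quantities are set to zero when an index lies in $\Omega$. Note that $|\phi_{ji}|=b_ic_{ij}$.

In each iteration, the algorithm selects at most one entry of the normalized Newton step by a randomized hard thresholding. Columns that are coherent with the selected columns are promoted, which raises their weight and lowers their regularization. A column joins $\Omega$ after $R$ promotions. Given $\theta\in(0,1]$ and an integer $1\le k\le m$, set
$$R=\lceil2/\theta\rceil,\qquad q=50R^2,\qquad \Lambda=4^Rn/k,\qquad \gamma=c_0\Lambda^{-24/q}.$$
The constant $c_0\in(0,1)$ depends only on $\theta$ and is fixed in Lemma III.3.

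**Algorithm 1 [Adaptive Newton-Step-Based Pursuit (ANSP)].**

- *Input:* $A$, $y$, $k$, $\theta$, and a number $\alpha$ as in Definition II.1 below.
- *Initialization:* Set $t=1$ and, for all $j$, set $\epsilon_j=\Lambda$, $h_j=1$ and $l_j=\tau_j=Z_j=0$. At all times,
$$w_j=\Lambda^{l_j/R-1},\qquad \eta_j=\Lambda^{-2}h_j^{-q-1}e^{-\tau_j-2l_j},\qquad \Omega=\{j:l_j=R\}.$$
- *Iteration:* While $\sum_jw_j\le m/8$ and $t<(2n/\alpha)^q$, perform the following steps.
  1. Set $\epsilon_j=0$ for $j\in\Omega$. While some $j\notin\Omega$ has $b_j^2<w_j\epsilon_j$, halve $\epsilon_j$ for the smallest such $j$ and update $Q$.
  2. Form the iterate $x^p_j=\eta_j|Z_j|^{q-2}Z_j$ and the normalized Newton step
  $$v_j=a_j^*Q(y-Ax^p)/b_j\qquad(j\notin\Omega).$$
  3. Start independent exponential clocks with rates $|v_j|^q$, $j\notin\Omega$. Let $s$ be the minimum of $t$ and the first ringing time. If clock $j$ rings first and $s<t$, there is a *hit* at $j$. In either case, add $sb_i^q$ to $h_i^q$ for every $i$, and then add $s$ to $t$.
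  4. If there is a hit at $j$, draw $\xi\sim\mathcal{CN}(0,1)$ and put $\zeta=(1+\xi)/v_j$. For each $i\notin\Omega$, add $\overline{\zeta\phi_{ji}}$ to $Z_i$ and $c_{ij}^2$ to $\tau_i$. If now $\tau_i\ge\gamma$, *promote* $i$ by increasing $l_i$ by one and resetting $\tau_i$ to zero.
- *Output:* $\hat x\in\arg\min\{\|y-Az\|_2:\ \mathrm{supp}(z)\subseteq\Omega\}$.

The number $1/h_i$ is the resolution at which entry $i$ has been tested so far. The second algorithm uses the undamped Newton step $A^\dagger y$ to find a set on which the signal is very sparse.

**Algorithm 2 [Screened Newton-Step-Based Pursuit (SNSP)].**

- *Input:* $A$, $y$, $k$, $\alpha$, and a threshold $\lambda\ge1$.
- *Screening:* Put $P=I-A^\dagger A$ and $\rho^2=2(n-m)/(n-k)$. Draw $\xi\in\mathbb C^n$ with independent $\mathcal{CN}(0,1)$ entries, and set
$$u=A^\dagger y+\rho\xi,\qquad W=\{j:\ P_{jj}\le\rho^2,\ |u_j|\le\lambda\rho\}.$$
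Report failure if $|W|<(n-k)/4$.
- *Pursuit:* Let the columns of $V$ be an orthonormal basis of $\mathrm{range}(A_{\overline W})^\perp$. Run ANSP on $V^*A_W$ and $\sqrt2\,V^*y/\rho$, with $\theta=1/2$ and sparsity level $k'=\lceil n\rho^2\rceil$. Let $\hat x_W$ be its output multiplied by $\rho/\sqrt2$.
- *Output:* $\hat x$, where $\hat x_{\overline W}=A_{\overline W}^\dagger(y-A_W\hat x_W)$.

The analysis uses two definitions.

**Definition II.1.** The matrix $A$ has *full spark with constant* $\alpha>0$ if the smallest singular value of each of its $m\times m$ submatrices is at least $\alpha$.

Every full spark matrix has such a constant, and $\alpha\le1$. For rational entries, $\log(1/\alpha)$ can be taken polynomial in the input length. We count exact arithmetic operations, including roots, exponentials and random draws.

**Definition II.2.** A random vector $x$ supported on a fixed set $S$ is *admissible* if, for each $i\in S$, the conditional law of $x_i$ given the other entries is $\mathcal{CN}(\mu,\sigma^2)$ for some $\mu$ and some $\sigma\ge1$, and
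$$M:=\sum_{i\in S}\mathbb E|x_i|^{14}<\infty.$$

Always $|S|\le M$. For independent $\mathcal{CN}(0,1)$ entries, $M=7!\,|S|$.

## III. Guaranteed Success of ANSP in Noiseless Settings

In this section, $A$ has full spark with constant $\alpha$, the signal $x$ is admissible, and $y=Ax$. The letter $C$ denotes constants that depend only on $\theta$. We first collect the deterministic properties of the algorithm.

**Lemma III.1.** *Step 1 always terminates. After it, every $i\notin\Omega$ satisfies*
$$\sum_jw_jc_{ij}^2\le1,\qquad \sum_jc_{ij}^2\le\Lambda,\qquad \frac\alpha2\le b_i\le1,\qquad tb_i^q\le h_i^q.\tag{4}$$
*After $N$ hits,*
$$\sum_jw_j\le k+N\Lambda^{1/R}/\gamma.\tag{5}$$
*ANSP stops after at most $Cn^3\log(2n/\alpha)$ operations.*

*Proof.* The inequality $b_j^2\le2w_j\epsilon_j$ holds initially. It is preserved for $j\notin\Omega$, because $b_j$ never increases, $w_j$ never decreases, and $\epsilon_j$ is halved only when $b_j^2<w_j\epsilon_j$. Also, $1/\Lambda\le w_j\le1/4$ for $j\notin\Omega$, and $w_j=1$ on $\Omega$.

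The $j$th diagonal entry of $(A^*A+E)^{-1}A^*A$ is the $j$th entry of the Newton step for $r=a_j$. It equals 1 for $j\in\Omega$, and $b_j^2/\epsilon_j$ otherwise. Hence, throughout Step 1,
$$\mathrm{tr}(I-Q)\le2\sum_jw_j\le m/4.$$

For $j\notin\Omega$, the Sherman–Morrison formula gives
$$Q=\Big(1-\frac{b_j^2}{\epsilon_j}\Big)Q\big|_{\epsilon_j=\infty}+\frac{b_j^2}{\epsilon_j}\,Q\big|_{\epsilon_j=0},$$
where $\epsilon_j=\infty$ means that column $j$ is removed. Apply this identity first to $i$ and then successively to the other indices outside $\Omega$. We obtain $Q=\mathbb E(I-\Pi_J)$, where $J$ is a random index set and $\Pi_J$ projects onto the range of $A_J$; such a representation appears in [21]. Here $\Pr(i\in J)=b_i^2/\epsilon_i\le1/2$. The trace bound gives $\Pr(\mathrm{rank}\,A_J=m)\le1/4$.

Thus, with probability at least $1/4$, we have $i\notin J$ and $|J|<m$. In that case $\|(I-\Pi_J)a_i\|_2\ge\alpha$. It follows that $b_i\ge\alpha/2$ and $\epsilon_i\ge2b_i^2\ge\alpha^2/2$. Each $\epsilon_i$ is therefore halved at most $\log_2(2\Lambda/\alpha^2)$ times in the whole run.

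After Step 1, equations (2) and (3) with $r=a_i$ give
$$b_i^2\ge\sum_{j\notin\Omega}\frac{|a_j^*Qa_i|^2}{\epsilon_j}=b_i^2\sum_{j\notin\Omega}\frac{b_j^2}{\epsilon_j}c_{ij}^2\ge b_i^2\sum_jw_jc_{ij}^2.$$
This proves the first two bounds in (4). The last one holds because $t=1+\sum s$ and $h_i^q=1+\sum sb_i^q$, where the sums run over past iterations, and $b_i\le1$ is nonincreasing.

By (4), a hit increases $\sum_iw_i(1+\Lambda^{1/R}\tau_i/\gamma)$ by at most $\Lambda^{1/R}/\gamma$. Promotions do not increase this sum, and its initial value is $n/\Lambda\le k$. This proves (5).

A hit at $j$ promotes $j$, so there are at most $Rn$ hits. Every other iteration doubles $t$. With rank-one updates, each change of an $\epsilon_j$ and each execution of Steps 2–4 costs $O(n^2)$ operations. $\Box$

Since $s\le t$, (4) shows that $h_i^q$ at most doubles in an iteration. We will often use the following property of exponential clocks. Given $x$ and the past, let $\bar s$ be the expected value of $s$ in an iteration. Then
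$$\Pr(\text{hit at }j)=|v_j|^q\int_0^te^{-u\sum_l|v_l|^q}\,du=\bar s\,|v_j|^q.\tag{6}$$

The *outcome* of an iteration is either "no hit" or the triple $(j,s,\zeta)$. A *history* is a sequence of outcomes. The history determines $Q$, $x^p$, $t$ and all $h_j,l_j,\tau_j,Z_j$, without further reference to $y$.

Fix $i\in S$, fix all other entries of $x$, and write $z=x_i\in\mathbb C\cong\mathbb R^2$. For a given history, each $v_j$ is an affine function of $z$ with slope $\phi_{ji}$. Densities of histories are taken with respect to counting measure for the discrete data and Lebesgue measure for $(s,\zeta)$. Gradients are taken in $z$. The next lemma bounds what a history reveals about $z$.

**Lemma III.2.** *Continue a given history up to a stopping time that depends only on the history. In each iteration, allow some of the clocks to be switched off, by a rule that depends only on the preceding history. Suppose that every continuation has $h_i\le2L$, and that the sum of $c_{ij}^2$ over its hits is at most $T$. Then the density $P_z$ of the continuation satisfies*
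$$\int\big|\nabla\sqrt{P_z(\omega')}\big|^2d\omega'\le C\Lambda^{2/q}L^2T^{1-2/q}\qquad\text{for all }z.$$

*Proof.* Put $r_j=|v_j|^q$, and let all sums over clocks run over those that are switched on. Equation (6) remains valid for them. "No hit" has probability $e^{-t\sum r_l}$, and $(j,s,\zeta)$ has density
$$r_je^{-s\sum r_l}\cdot\pi^{-1}|v_j|^2e^{-|\zeta v_j-1|^2}.\tag{7}$$
The square roots of these expressions are $C^1$ in $z$. The gradient of the log-density has two parts, each with conditional mean zero.

The clock part is the compensated jump $\mathbf 1_{\rm hit}\nabla r_j/r_j-s\sum_l\nabla r_l$. Its second moment is
$$\bar s\sum_l\frac{|\nabla r_l|^2}{r_l}=q^2\bar s\sum_l|\phi_{li}|^2|v_l|^{q-2}.$$
The part due to $\zeta$ has modulus at most $2(1+|\xi||1+\xi|)|\phi_{ji}|/|v_j|$. By (6), its second moment is at most a constant multiple of the same quantity.

Contributions of different iterations are martingale differences, and the number of iterations is bounded. Summing over the iterations and using Hölder's inequality, we find that the integral in the lemma is at most
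$$C\,\mathbb E\sum s\sum_jc_{ij}^2b_i^2|v_j|^{q-2}\le C\Big(\mathbb E\sum s\,b_i^q\sum_jc_{ij}^2\Big)^{2/q}\Big(\mathbb E\sum s\sum_jc_{ij}^2|v_j|^q\Big)^{1-2/q}.$$
By (4), the first expectation on the right is at most $\Lambda(2L)^q$. By (6), the second is the expected sum of $c_{ij}^2$ over the hits, which is at most $T$. $\Box$

The next lemma is the key step. An entry avoids promotion only by lying in a disc of radius about $1/h_i$ that is determined by the history and the other entries. The history can place such a disc around $x_i$ only by revealing $x_i$, and that causes promotions.

We use the Sobolev inequality $\|f\|_8^2\le C(\|f\|_2^2+\|\nabla f\|_2^2)$ for $f\in H^1(\mathbb R^2)$ [22]. After a dilation, it reads
$$\|f\|_8^2\le CL^{3/2}\big(\|f\|_2^2+L^{-2}\|\nabla f\|_2^2\big)\qquad(L>0).\tag{8}$$

**Lemma III.3.** *If $c_0$ is small enough in terms of $\theta$, then for every $i\in S$ the final value of $h_i$ satisfies $\mathbb Eh_i^{6/5}\le4\gamma^{-R}$.*

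*Proof.* In this proof, the constants $C$ do not depend on $c_0$. Condition on the other entries of $x$, and let $f$ be the density of $z=x_i$. Admissibility gives $\|\nabla\sqrt f\|_2^2\le1$. Put $\Gamma=\gamma^{-1/3}=c_0^{-1/3}\Lambda^{8/q}$ and $L_a=\Gamma^a$. We may assume $\Gamma\ge2$.

For $a\ge0$, *stage* $a$ consists of the iterations that start with $L_a\le h_i<L_{a+1}$. It is *completed* if $h_i$ reaches $L_{a+1}$. It is *quiet* if $i$ is not promoted in it. At most $R$ stages are not quiet. Since $h_i^q$ at most doubles in an iteration, we have $h_i\le2L_{a+1}$ throughout stage $a$, and a completed stage satisfies
$$\tfrac12L_{a+1}^q\le\sum sb_i^q\le2L_{a+1}^q.\tag{9}$$

Fix a pattern that prescribes which stages are quiet. Let $\mathcal T_a$ be the set of histories that follow the pattern and end on completing stage $a-1$. The set $\mathcal T_0$ contains only the empty history. Let $g_\omega(z)^2$ be the joint density of $z$ and the history $\omega$, and define
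$$U_a=\int_{\mathcal T_a}\big(\|g_\omega\|_2^2+L_a^{-2}\|\nabla g_\omega\|_2^2\big)\,d\omega.$$
Then $\Pr(\mathcal T_a)\le U_a$ and $U_0\le2$. We claim that, for some $B=C\Lambda^{2/q}\ge1$,
$$U_{a+1}\le BU_a\ \text{ always},\qquad U_{a+1}\le B\,\Gamma^{-3/2}U_a\ \text{ if stage $a$ is quiet}.\tag{10}$$

If $P_z$ is a probability density of continuations of $\omega$ and $g'=g_\omega\sqrt{P_z(\omega')}$, then
$$\int g'^2d\omega'=g_\omega^2,\qquad \int|\nabla g'|^2d\omega'\le2|\nabla g_\omega|^2+2g_\omega^2\int\big|\nabla\sqrt{P_z}\big|^2d\omega'.\tag{11}$$
First take for $P_z$ the true law of stage $a$. Each of the $R$ levels of $i$ receives increments $c_{ij}^2$ of total less than $\gamma+1\le2$. So Lemma III.2 applies with $L=L_{a+1}$ and $T=2R$. Together with (11), this gives the first bound in (10).

For the second bound, call clock $j$ *critical* if a hit at $j$ would promote $i$. This depends only on the preceding history, and clock $i$ is critical as long as $i\notin\Omega$. Now take for $P_z$ the law of stage $a$ with all critical clocks switched off. Lemma III.2 applies with $L=L_{a+1}$ and $T=\gamma$. Moreover,
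$$\Lambda^{2/q}L_{a+1}^2\gamma^{1-2/q}\le\Gamma^{1/4}\,\Gamma^2L_a^2\,\Gamma^{-5/2}\le L_a^2.$$
Hence (11) gives
$$\int_{\mathcal T_a}\int\big(\|g'\|_2^2+L_a^{-2}\|\nabla g'\|_2^2\big)\,d\omega'd\omega\le CU_a.\tag{12}$$

Let $\omega'$ be a completed quiet stage. By (7), its true density is $P_z(\omega')e^{-H(z)}$, where
$$H(z)=\sum s\sum_{j\text{ critical}}|v_j|^q$$
and the outer sum runs over the iterations of the stage. Thus $g:=g_{\omega\omega'}=g'e^{-H/2}$. We need two estimates of $H$.

In iteration $p$ we have $v_i=b_i(z-z_p)$, where $z_p$ does not depend on $z$. Let $z_*$ minimize $F(z)=\sum sb_i^q|z-z_p|^q$. Then
$$\Big(\sum sb_i^q\Big)|z-z_*|^q\le2^{q-1}\big(F(z)+F(z_*)\big)\le2^qF(z)\le2^qH(z).$$
By (9), $H(z)\ge2^{-q-1}(L_{a+1}|z-z_*|)^q$. Integration over the plane gives
$$\|e^{-H/2}\|_{4/3}\le CL_{a+1}^{-3/2}.\tag{13}$$
Next, Hölder's inequality, (4) and (9) give
$$|\nabla H|\le q\sum s\sum_{j\text{ critical}}|\phi_{ji}||v_j|^{q-1}\le q(2\Lambda)^{1/q}L_{a+1}H^{1-1/q}.$$
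Since $H^{2-2/q}e^{-H}\le Ce^{-H/2}$, we obtain the pointwise bound
$$g^2+L_{a+1}^{-2}|\nabla g|^2\le2L_{a+1}^{-2}|\nabla g'|^2+C\Lambda^{2/q}g'^2e^{-H/2}.$$
By Hölder's inequality, (13), and (8) with $L=L_a$,
$$\int g'^2e^{-H/2}dz\le\|g'\|_8^2\,\|e^{-H/2}\|_{4/3}\le C\Gamma^{-3/2}\big(\|g'\|_2^2+L_a^{-2}\|\nabla g'\|_2^2\big).$$
Integrating over the histories and using (12) proves the second bound in (10).

There are at most $2^a$ patterns for the first $a$ stages, and each pattern that can occur has at least $a-R$ quiet stages. Therefore
$$\Pr(h_i\ge\Gamma^a)\le2(2B)^a\,\Gamma^{-3(a-R)/2}.$$
Choose $c_0$ so small that $\Gamma\ge(4B)^4$. This is possible because both sides are multiples of $\Lambda^{8/q}$. Then $2B\Gamma^{-3/10}\le1/2$, and
$$\mathbb Eh_i^{6/5}\le\sum_{a\ge0}\Gamma^{6(a+1)/5}\Pr(h_i\ge\Gamma^a)\le4\Gamma^{3R/2+6/5}\le4\gamma^{-R}.\qquad\Box$$

From now on, $c_0$ is fixed as in Lemma III.3. We next bound the number of hits.

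**Lemma III.4.** *The total number $N$ of hits satisfies $\mathbb EN\le C(k+M)\Lambda^{2/(q-1)}\gamma^{-R}$.*

*Proof.* For $Z,Y\in\mathbb C$ and $c\in[0,1]$, we have
$$e^{-c^2}|Z+cY|^q\le|Z|^q+q|Z|^{q-2}\,\mathrm{Re}(\bar ZcY)+Cc^2|Y|^q.\tag{14}$$
Indeed, by Taylor's formula, $|Z+cY|^q$ exceeds the first two terms on the right by at most $Cc^2(|Z|^{q-2}|Y|^2+|Y|^q)$. The factor $e^{-c^2}\le1-c^2/2$ removes at least $\frac12c^2(2^{1-q}|Z|^q-|Y|^q)$. Young's inequality then yields (14).

Consider the potential
$$G=\sum_{i=1}^n\Big(\mathrm{Re}(\bar x_iZ_i)-\frac{\eta_i}q|Z_i|^q\Big),$$
which is initially zero. An iteration without a hit does not decrease $G$. A hit at $j$ increases $\tau_i+2l_i$ by at least $c_{ij}^2$, so it multiplies $\eta_i$ by at most $e^{-c_{ij}^2}$. Apply (14) with $c=c_{ij}$ and $|Y|=b_i|\zeta|$. The hit increases $G$ by at least
$$\mathrm{Re}\Big(\zeta\sum_i\phi_{ji}(x_i-x_i^p)\Big)-C|\zeta|^q\sum_i\eta_ic_{ij}^2b_i^q.\tag{15}$$
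The first term equals $\mathrm{Re}(\zeta v_j)=1+\mathrm{Re}\,\xi$, which has mean one.

In the second term, $\mathbb E|\zeta|^q=C|v_j|^{-q}$, and this cancels the factor $|v_j|^q$ in (6). By (4), the expected loss in one iteration is therefore at most
$$C\Lambda\bar s\sum_i\eta_ib_i^q\le C\Lambda^{-1}\sum_i\bar s\,b_i^qh_i^{-q-1}.$$
The increment of $h_i^q$ is $sb_i^q\le h_i^q$. Over the whole run, it follows that
$$\sum sb_i^qh_i^{-q-1}\le4\int_1^\infty u^{-1-1/q}du=4q.$$
The number of iterations is bounded and each $Z_i$ has a finite $q$th moment, so all the terms are integrable. Summing the expected increments gives
$$\mathbb EN\le\mathbb EG_{\rm final}+Cn/\Lambda\le\mathbb EG_{\rm final}+Ck.\tag{16}$$

The terms of $G$ with $i\notin S$ are nonpositive. For $i\in S$, maximize over $Z_i$ and use $\tau_i+2l_i\le2R$. The $i$th term is at most
$$\eta_i^{-\frac1{q-1}}|x_i|^{\frac q{q-1}}\le C\Lambda^{\frac2{q-1}}h_i^{11/10}|x_i|^{\frac q{q-1}}\le C\Lambda^{\frac2{q-1}}\big(h_i^{6/5}+1+|x_i|^{14}\big).$$
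The last step is Young's inequality with exponents $12/11$ and $12$. Lemma III.3 and (16) complete the proof. $\Box$

We can now state the main result of this section.

**Theorem III.5.** *For every $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. Let $A\in\mathbb C^{m\times n}$ have full spark with constant $\alpha$. Let $x$ be admissible with an arbitrary support $S$, let $y=Ax$, and let $1\le k\le m$. Then ANSP uses at most $C_\theta n^3\log(2n/\alpha)$ operations, and*
$$\Pr(\hat x\ne x)\le C_\theta\,\frac{k+M}m\Big(\frac nk\Big)^\theta.\tag{17}$$

*Proof.* The operation count is in Lemma III.1. Since $R\ge2$ and $q=50R^2$,
$$\frac1R+\frac2{q-1}+\frac{24(R+1)}q\le\frac2R\le\theta.$$
By (5) and Lemma III.4, the final weights satisfy $\mathbb E\sum_jw_j\le C(k+M)\Lambda^\theta$. By Markov's inequality, the probability that $\sum_jw_j>m/8$ obeys a bound of the form (17).

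If this event does not occur, the algorithm stops with $|\Omega|\le m/8$ and $t\ge(2n/\alpha)^q$. Any $i\in S\setminus\Omega$ has had $b_i\ge\alpha/2$ in all iterations. Thus $h_i^q\ge t(\alpha/2)^q\ge n^q$. By Lemma III.3, the probability that $h_i\ge n$ for some $i\in S$ is at most $4|S|\gamma^{-R}/n$. This also obeys a bound of the form (17).

Outside these two events, $S\subseteq\Omega$ and the columns of $A_\Omega$ are independent. The final least squares step then returns $x$. $\Box$

**Corollary III.6.** *Let $A$ have full spark, let $S$ be any set of at most $k\le m$ indices, and let $x_S$ have independent $\mathcal{CN}(0,1)$ entries. For $\beta\in(0,1)$, ANSP recovers $x$ with probability at least $1-\beta$ whenever*
$$m\ge C_\theta\,\beta^{-1}k\,(n/k)^\theta.$$
*In particular, if $m\ge\delta n$, then $k\le c\beta^2\delta^2n$ suffices, where $c>0$ is an absolute constant.*

*Proof.* Use $M\le7!\,k$ in (17) and enlarge $C_\theta$. For the last statement, take $\theta=1/2$. $\Box$

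The corollary applies, for example, to any $m$ rows of the Fourier matrix of prime order, which have full spark by Chebotarev's theorem [23]. It also applies to a real matrix and two independent real standard Gaussian signals $x',x''$ with a common support, by taking $x=(x'+\mathrm ix'')/\sqrt2$.

## IV. Analysis of ANSP in Noisy Settings

We now allow inaccurate measurements. The condition on $k$, $m$ and $n$ does not change. The constant $\alpha$ determines the tolerated noise level and the error.

**Theorem IV.1.** *Let $A$, $x$, $k$ and $\theta$ be as in Theorem III.5. Let $y=Ax+e$, where $e$ is independent of $x$ and $\|e\|_2\le\alpha/(4n^2)$. Outside an event whose probability obeys a bound of the form (17), ANSP ends with $S\subseteq\Omega$ and*
$$\|\hat x-x\|_2\le\|e\|_2/\alpha.$$

*Proof.* Condition on $e$. Lemma III.1 does not involve $y$. The proofs of Lemmas III.2 and III.3 use only that $v_j$ is affine in $x_i$ with slope $\phi_{ji}$, which is still true.

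In Lemma III.4, the first term of (15) becomes $\mathrm{Re}\,\zeta(v_j-\nu_j)$, where $\nu_j=a_j^*Qe/b_j$ and $|\nu_j|\le\|e\|_2$. By (6) and Young's inequality, its expected contribution in one iteration is at least
$$\bar s\sum_j\big(|v_j|^q-|v_j|^{q-1}|\nu_j|\big)\ge\frac{\bar s}q\sum_j\big(|v_j|^q-|\nu_j|^q\big).$$
The final value of $t$ is less than $2(2n/\alpha)^q$. Hence, over the whole run,
$$\sum s\sum_j|\nu_j|^q\le2n\,(2n\|e\|_2/\alpha)^q\le1.$$
So (16) holds with $(\mathbb EN-1)/q$ in place of $\mathbb EN$, and Lemma III.4 remains valid with a larger constant.

The proof of Theorem III.5 now gives $S\subseteq\Omega$ and $|\Omega|\le m/8$ outside the stated event. Then $(\hat x-x)_\Omega=A_\Omega^\dagger e$, and $\|A_\Omega^\dagger\|_2\le1/\alpha$. $\Box$

## V. Guaranteed Success of SNSP Beyond the Uniqueness Bound

Definition II.2 allows correlated entries with nonzero means. We use this freedom to apply Theorem III.5 to the conditional law of the signal after screening.

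**Theorem V.1.** *For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let $A\in\mathbb C^{m\times n}$ have full spark, where $m<n$, and suppose that*
$$k\le n-C_\beta\sqrt{n(n-m)}.\tag{18}$$
*Let $S$ be any set of at most $k$ indices, let $x_S$ have independent $\mathcal{CN}(0,1)$ entries, and let $y=Ax$. Then SNSP with $\lambda=\sqrt{8/\beta}$ returns $x$ with probability at least $1-\beta$.*

*Proof.* In this proof, $C$ depends only on $\beta$. Put $d=n-m$ and $r=n-k$, so that $\rho^2=2d/r$. If $C_\beta\ge8$, then (18) gives
$$d\le r/8,\qquad \rho^2\le1/4,\qquad k'\le4nd/r\le r/16.$$

We first show that $W$ is large. The matrix $P$ is the orthogonal projector onto $\ker A$, so $\mathrm{tr}P=d$ and $u=x-Px+\rho\xi$. At most $d/\rho^2=r/2$ indices have $P_{jj}>\rho^2$. Hence at least $r/2$ indices $j\notin S$ have $P_{jj}\le\rho^2$. For each of them,
$$\mathbb E|u_j|^2=\sum_{i\in S}|P_{ji}|^2+\rho^2\le P_{jj}+\rho^2\le2\rho^2,$$
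and so $\Pr(j\notin W)\le2/\lambda^2$. By Markov's inequality, $|W|\ge r/4$ with probability at least $1-4/\lambda^2=1-\beta/2$.

Suppose that $|W|\ge r/4$. Then $|\overline W|<m$, so $A_{\overline W}$ has independent columns. The matrix $A'=V^*A_W$ has $m'=|W|-d\ge|W|/2\ge k'$ rows, and its columns have norm at most one. For $J\subseteq W$ with $|J|=m'$, the set $J\cup\overline W$ has $m$ elements. Therefore
$$\|A'_Jz\|_2=\min_{z'}\|A_Jz+A_{\overline W}z'\|_2\ge\alpha\|z\|_2.$$
Thus $A'$ has full spark with constant $\alpha$. ANSP receives the measurements $A'x'$, where $x'=\sqrt2\,x_W/\rho$. If it returns $x'$, then SNSP returns $x$.

Now condition on $u$, which fixes $W$. The conditional law of $x_S$ is complex Gaussian with inverse covariance $I+\rho^{-2}(I-P)_{SS}$. The diagonal entries of this matrix are at most $2/\rho^2$. So each $x_i$, $i\in S$, has conditional variance at least $\rho^2/2$ given all other entries, and hence also given only those in $W$. It follows that $x'$ is conditionally admissible, with
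$$M'=\sum_{i\in S\cap W}\mathbb E\big(|x_i'|^{14}\mid u\big).$$

To estimate $\mathbb EM'$, take $i\in S$ with $P_{ii}\le\rho^2$. Write $u_i=(1-P_{ii})x_i+\chi_i$. Here $\chi_i$ is a centered Gaussian variable, independent of $x_i$, with variance at most $2\rho^2$. Given $\chi_i$, the event $i\in W$ confines $x_i$ to a disc of radius at most $2\lambda\rho$. This event has probability at most $4\lambda^2\rho^2$, and on it $|x_i|\le2(\lambda\rho+|\chi_i|)$. Consequently,
$$\mathbb EM'\le Cn\rho^2\le Ck'.$$

By Theorem III.5 with $\theta=1/2$, the conditional failure probability of ANSP on the event $|W|\ge r/4$ is at most
$$C\,\frac{k'+M'}{m'}\Big(\frac{|W|}{k'}\Big)^{1/2}\le C\,\frac{k'+M'}{\sqrt{k'r}}.$$
The right-hand side has expectation at most $C\sqrt{k'/r}\le2C\sqrt{nd}/r\le2C/C_\beta$. This is at most $\beta/2$ when $C_\beta$ is large enough. $\Box$

If $m=(1-\varepsilon)n$, condition (18) allows $k/m=1-O(\sqrt\varepsilon)$. The limit 1 is best possible, because for $k\ge m$ every set of $m$ columns fits the measurements exactly.

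## VI. Conclusions

We have shown that a Newton step with adaptive diagonal regularization needs no RIP, null space or coherence condition to recover signals with complex Gaussian values. For every full spark matrix and every support, exact recovery is possible at linear sparsity when $m$ is proportional to $n$. The recoverable fraction $k/m$ tends to one as $m/n$ does.

The results have limits. The constants are large and the algorithms have not been tested numerically. The scale of the nonzero entries must be known up to a constant factor. At linear sparsity, the failure probability is an arbitrarily small constant, and we have not shown that it tends to zero with $n$. Finally, Lemma III.3 uses the two real degrees of freedom of each entry to obtain a moment of $h_i$ of order greater than one. The proof therefore does not cover a single real signal, for which the question of linear sparsity is left open.
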